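\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{{\mathbb E}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\setG}{{\mathcal G}}
\newcommand{\setX}{{\mathcal X}}
\newcommand{\setY}{{\mathcal Y}}
\newcommand{\realnum}{{\mathbf R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{co}

\title{Convex Ensemble Bounds by Random Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Nguyen, Ye and Bartlett
for Lipschitz losses on the convex hull of a class of pseudodimension $p$.
The difficulty is to reach the rate $\sqrt{p/n}$ with no logarithmic factor.
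The usual proof does this with two theorems, a covering number estimate and
Dudley's entropy bound. We replace both by a single observation: the
probability that two functions agree on random threshold tests cancels the
moment generating function of their difference. No cover or packing is needed.
The theorem follows at full strength, with $23$ in place of its unspecified
constant. The only results quoted are Sauer's lemma and McDiarmid's inequality.
\end{abstract}

\section{Introduction} \label{sec:intro}

A convex ensemble may contain arbitrarily many basis models and still
generalize well. The main theorem of \citet[Theorem~2]{nguyen} makes this
precise. If the basis models are bounded and have pseudodimension $p$, and the
loss is Lipschitz, then on $n$ examples the excess risk of every convex
combination is at most its empirical excess risk plus $O(\sqrt{p/n})$.

In this paper, we give a simpler proof of that theorem. Most of the work lies
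in bounding the Rademacher complexity of the basis class. A union bound over
its patterns on the sample loses a factor of order $\sqrt{\ln(n/p)}$. The
standard remedy first converts pattern counts into covering numbers, and then
converts covering numbers into a Rademacher bound.

Our contribution is to go from pattern counts to the Rademacher bound
directly. We apply $m$ random threshold tests to a finite class and keep one
function for each pattern of answers. Two distant functions can have very
different Rademacher sums, but they are unlikely to give the same answers. In
an exponential moment these two effects cancel, pair by pair, so we never have
to show that the retained functions approximate the discarded ones. Sauer's
lemma counts the retained functions, and the resulting recurrence sums to the
desired bound.

Section~\ref{sec:related} compares this argument with earlier ones.
Section~\ref{sec:theory} proves the Rademacher bound and states the
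generalization results, and Section~\ref{sec:conclude} concludes.
Appendix~\ref{app:proofs} gives the remaining, routine, steps in full.

\section{Related Work} \label{sec:related}

\citet{nguyen} proved their theorem by quoting McDiarmid's inequality,
symmetrization, contraction and translation lemmas, a covering number estimate,
and the entropy bound of \citet{dudley67}. The last two contain the difficulty,
and the simplest proofs of them that we know (see e.g.\
\citealp[Chapter~8]{vershynin}) run as follows. One separates the elements of
a packing by a random sample whose size depends on the size of the packing,
applies Sauer's lemma, and solves the resulting implicit inequality. One then
turns maximal packings into covers at a sequence of radii, decomposes each
function along nearest points, bounds the lengths and the number of the links,
and sums a maximal inequality over the levels. Of these steps we keep the random
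sample, Sauer's lemma and the final sum; one exponential moment does the work
of all the others.

Several authors have simplified or extended this route. \citet{kupavskii} gave
a short proof of the sharp packing bound of \citet{haussler95}.
\citet{csikos} gave an elementary proof of the optimal bound for relative
approximations of finite set systems, a finer statement for binary classes. They
prove a bound with a logarithmic loss by repeatedly subsampling the domain,
deduce a packing lemma, and then chain along maximal packings. Recently,
\citet{alon} obtained the optimal rate at the optimal fat-shattering scale, and
\citet{zou} obtained an $O(\sqrt{d/n})$ Rademacher bound for partial classes of
VC-dimension $d$; both combine covers with chaining. We treat only
pseudodimension, and need neither a preliminary uniform bound nor a packing
lemma.

Our proof borrows several ideas. Separating functions by random tests comes
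from the covering bounds of \citet{dudley78} and \citet{pollard}. Bounding a
maximum by a sum of exponentials is the method of the finite class lemma
\citep{massart}. Summing over a geometric sequence of scales is the idea of
Kolmogorov's chaining, and our recurrence is a form of it. The logarithm of the
number of patterns on $m$ points, divided by $\sqrt m$, already appears in the
limit theorems of \citet{gine}. Lemma~\ref{lem:replace} merges the ghost sample
of \citet{vc} with the coordinatewise proof of the contraction inequality
\citep{ledoux,meir}. What we have not seen elsewhere is the cancellation in
Lemma~\ref{lem:thin}, and its use to bypass covering numbers.

\section{Theoretical Analysis} \label{sec:theory}

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a random pair
$Z=(X,Y)\in\setX\times\setY$, where $\setY\subseteq[-B,B]$ and $B>0$. Let
$\setG$ be a nonempty class of functions from $\setX$ to $[-B,B]$, and
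$\conv(\setG)$ the set of their finite convex combinations. For a loss $L$,
write
\[
  \ell_f(x,y)=L(y,f(x)),\qquad R(f)=\E\,\ell_f(Z),\qquad
  R_n(f)=\frac1n\sum_{i=1}^n\ell_f(Z_i).
\]
As is implicit in \citet{nguyen}, all functions and suprema are taken to be
measurable. Throughout, $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$ is uniform on
$\{-1,1\}^n$ and independent of everything else, and $\|\cdot\|$ is the
Euclidean norm.

\medskip\noindent{\bf Capacity measures}.
The \emph{pattern} of $g$ on pairs
$(x_1,t_1),\ldots,(x_m,t_m)\in\setX\times\realnum$ is the vector
$(\I(g(x_k)\ge t_k))_{k\le m}$. The pseudodimension $d_P(\setG)$ is the largest
$m$ for which $\setG$ realizes all $2^m$ patterns on some $m$ pairs. The
unnormalized Rademacher complexity of a nonempty set $U\subseteq[-1,1]^n$ is
\[
  w(U)=\E_\epsilon\sup_{u\in U}\ip{\epsilon}{u}.
\]

\medskip\noindent{\bf Standard tools}.
We quote two results.
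\begin{itemize}
\item \emph{Sauer's lemma} (\citealp{sauer};
\citealp[Theorems~3.6 and~3.7]{anthony}). If $m\ge p=d_P(\setG)\ge1$, then
$\setG$ has at most $(em/p)^p$ patterns on any $m$ pairs, distinct or not.
\item \emph{McDiarmid's inequality} \citep{mcdiarmid}. If changing any one
argument of $h=h(Z_1,\ldots,Z_n)$ changes its value by at most $b$, then
$h\le\E h+b\sqrt{(n/2)\ln(1/\delta)}$ with probability at least $1-\delta$.
\end{itemize}
Also, since $\cosh s\le e^{s^2/2}$, for all $a\in\realnum^n$ and $\lambda>0$,
\begin{equation} \label{eq:mgf}
  \E\, e^{\lambda\ip{\epsilon}{a}}=\prod_{i}\cosh(\lambda a_i)
  \le e^{\lambda^2\|a\|^2/2}.
\end{equation}

\subsection{A Thinning Perspective}

Let $U\subseteq[-1,1]^n$ be finite and nonempty. Draw $m\ge1$ independent
\emph{tests} $(i,t)$, each uniform on $\{1,\ldots,n\}\times[-1,1]$. Write
$u\sim v$ if $\I(u_i\ge t)=\I(v_i\ge t)$ for all $m$ tests. Let $U'\subseteq U$
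consist of the lexicographically first element of each equivalence class in $U$.

\begin{lem} \label{lem:thin}
$w(U)\le\E\,w(U')+\sqrt{8n/m}\,\ln|U|$.
\end{lem}
\begin{proof}
Put $\lambda=\sqrt{m/(2n)}$. One test separates $u$ from $v$ with probability
$\frac1{2n}\sum_i|u_i-v_i|\ge\frac1{4n}\|u-v\|^2$, so
\begin{equation} \label{eq:agree}
  \Pr(u\sim v)\le\Big(1-\frac{\|u-v\|^2}{4n}\Big)^m
  \le e^{-\lambda^2\|u-v\|^2/2}.
\end{equation}
Let $\Delta=\max\{\ip{\epsilon}{u-v}:u,v\in U,\ u\sim v\}$. Every $u\in U$ is
equivalent to some $v\in U'$, hence $w(U)\le\E\,w(U')+\E\Delta$. By Jensen's
inequality and the independence of the tests and the signs,
\[
  e^{\lambda\E\Delta}\le\E\,e^{\lambda\Delta}
  \le\sum_{u,v\in U}\Pr(u\sim v)\;\E\,e^{\lambda\ip{\epsilon}{u-v}}\le|U|^2,
\]
because \eqref{eq:agree} cancels \eqref{eq:mgf} in each term. Thus
$\E\Delta\le(2/\lambda)\ln|U|$.
\end{proof}

Sauer's lemma says that $U'$ is small, and this gives a recurrence.

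\begin{prop} \label{prop:rad}
If $d_P(\setG)=p<\infty$, then for all $x_1,\ldots,x_n\in\setX$,
\[
  \E\sup_{g\in\setG}\sum_{i=1}^n\epsilon_i\,g(x_i)\le23B\sqrt{pn}.
\]
\end{prop}
\begin{proof}
If $p=0$, then $\setG$ is a single function and both sides vanish. Let $p\ge1$
and $V=\{(g(x_i)/B)_{i\le n}:g\in\setG\}$. For $j\ge0$ put
\[
  W_j=\sup\{w(U):U\subseteq V,\ 1\le|U|\le(4^je)^p\}.
\]
If $|U|\le e^p$, then
$e^{\lambda w(U)}\le\sum_{u\in U}\E\,e^{\lambda\ip{\epsilon}{u}}
\le e^{p+\lambda^2n/2}$ by \eqref{eq:mgf}. Taking $\lambda=\sqrt{2p/n}$ gives
$W_0\le\sqrt{2pn}$.

If $|U|\le(4^{j+1}e)^p$, apply Lemma~\ref{lem:thin} with $m=4^jp$. Distinct
elements of $U'$ give distinct patterns of $\setG$ on the $m$ pairs $(x_i,Bt)$
defined by the tests. So $|U'|\le(4^je)^p$ by Sauer's lemma, and
\[
  W_{j+1}\le W_j+\sqrt{8pn}\;\frac{1+(j+1)\ln4}{2^j}.
\]
Since $\sum_{j\ge0}2^{-j}=2$ and $\sum_{j\ge0}(j+1)2^{-j}=4$, every finite
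nonempty $U\subseteq V$ satisfies
\[
  w(U)\le\big(\sqrt2+\sqrt8\,(2+4\ln4)\big)\sqrt{pn}\le23\sqrt{pn}.
\]
Letting $U$ consist of a near-maximizer for each of the $2^n$ sign vectors
gives the same bound for $w(V)$.
\end{proof}

Lemma~\ref{lem:thin} and Proposition~\ref{prop:rad} are the entire replacement
for the covering number estimate and the entropy bound. No factor $\ln n$
arises because patterns are counted on the tests, and the number of tests at
step $j$ does not depend on $n$.

\subsection{Generalization Error Bounds}

Call $L$ \emph{$c_\phi$-Lipschitz} if it is bounded on $\setY\times[-B,B]$ and
\[
  |L(y,a)-L(y,b)|\le c_\phi|a-b|
  \qquad\text{for all }y\in\setY\text{ and }a,b\in[-B,B].
\]
The proofs for this subsection are in Appendix~\ref{app:proofs}.

\begin{thm} \label{thm:main}
Let $d_P(\setG)=p<\infty$ and let $L$ be $c_\phi$-Lipschitz. Fix
$f^*:\setX\to[-B,B]$ and $\delta\in(0,1)$, and put
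\[
  c=2c_\phi B\big(\sqrt{2\ln(1/\delta)}+23\sqrt p\big).
\]
Then with probability at least $1-\delta$, every $f\in\conv(\setG)$ satisfies
\[
  R(f)-R(f^*)\le R_n(f)-R_n(f^*)+\frac{c}{\sqrt n}.
\]
\end{thm}

In Theorem~2 of \citet{nguyen}, $f^*$ is the Bayes predictor, which takes values
in $\setY$, and $L(y,a)=\phi(a-y)$ for a nonnegative $c_\phi$-Lipschitz $\phi$
with $\phi(0)=0$. Such a loss takes values in $[0,2c_\phi B]$, so it is
$c_\phi$-Lipschitz in our sense. Their constant is
$2c_\phi B(\sqrt{2\ln(1/\delta)}+D\sqrt p+2)$ for an unspecified absolute
constant $D$. Theorem~\ref{thm:main} therefore gives their theorem with $D=23$,
and shows that the term $+2$ can be dropped.

Their Theorem~3 and Corollaries~1--3 also follow.

\begin{cor} \label{cor:erm}
In the setting of Theorem~\ref{thm:main}, let $\hat f$ and $h^*$ minimize $R_n$
and $R$ respectively over $\conv(\setG)$. Then
$R(\hat f)\le R(h^*)+c/\sqrt n$ with probability at least $1-\delta$.
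\end{cor}

\begin{cor} \label{cor:losses}
Theorem~\ref{thm:main} and Corollary~\ref{cor:erm} apply to $L(y,a)=|a-y|^q$,
$q\ge1$, with $c_\phi=q(2B)^{q-1}$. If $\setY=\{-1,1\}$, they apply to
$L(y,a)=\phi(ya)$ for every $c_\phi$-Lipschitz function $\phi$, and in
particular to the log-loss $\ln(1+e^{-ya})$ with $c_\phi=1$.
\end{cor}

\section{Conclusion} \label{sec:conclude}

The $\sqrt{p/n}$ bound for convex ensembles follows from counting patterns on
random tests, with no detour through metric entropy. The argument still sums
over scales, but each scale costs only one exponential moment. We have not
optimized the constant $23$. Lemma~\ref{lem:thin} holds for every finite subset
of $[-1,1]^n$, and it would be interesting to know whether a version with
margins can similarly shorten the proofs for the fat-shattering dimension.

\appendix
\section{Proofs} \label{app:proofs}

Suprema range over $\conv(\setG)$ unless stated otherwise. The next lemma
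replaces one centered loss by one signed prediction, performing symmetrization
and contraction together.

\begin{lem} \label{lem:replace}
If $L$ is $c_\phi$-Lipschitz and $A:\conv(\setG)\to\realnum$ is bounded, then
\[
  \E\sup_f\big[A(f)+R(f)-\ell_f(Z)\big]
  \le\E\sup_f\big[A(f)+2c_\phi\,\epsilon_1f(X)\big].
\]
\end{lem}
\begin{proof}
Let $M(x)=\sup_{f,g}\,[A(f)+A(g)+2c_\phi|f(x)-g(x)|]$. By symmetry in $f$ and
$g$, the absolute value can be removed. The supremum then splits in two, which
shows that the right side of the lemma equals $\frac12\E M(X)$.

Let $S$ be the left side, and $Z'=(X',Y')$ an independent copy of $Z$. By
Jensen's inequality, $S\le\E\sup_f[A(f)+\ell_f(Z')-\ell_f(Z)]$, and the same
holds with $Z$ and $Z'$ exchanged. Adding the two bounds,
\begin{align*}
  2S&\le\E\sup_{f,g}
     \big[A(f)+A(g)+(\ell_f-\ell_g)(Z')-(\ell_f-\ell_g)(Z)\big]\\
    &\le\E\sup_{f,g}
     \big[A(f)+A(g)+c_\phi|f(X')-g(X')|+c_\phi|f(X)-g(X)|\big]\\
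    &\le\tfrac12\E\big[M(X')+M(X)\big]=\E M(X).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h=\sup_f\,[R(f)-R(f^*)-R_n(f)+R_n(f^*)]$. Since $\E R_n(f^*)=R(f^*)$,
\[
  n\,\E h=\E\sup_f\sum_{i=1}^n\big(R(f)-\ell_f(Z_i)\big).
\]
For $k=1,\ldots,n$ in turn, condition on $(Z_i,\epsilon_i)_{i\ne k}$ and apply
Lemma~\ref{lem:replace} to the $k$th term, with
\[
  A(f)=\sum_{i<k}2c_\phi\,\epsilon_if(X_i)
       +\sum_{i>k}\big(R(f)-\ell_f(Z_i)\big).
\]
After all $n$ replacements we have
\[
  n\,\E h\le2c_\phi\,\E\sup_f\sum_i\epsilon_if(X_i)
  =2c_\phi\,\E\sup_{g\in\setG}\sum_i\epsilon_i\,g(X_i)
  \le46\,c_\phi B\sqrt{pn}.
\]
The equality holds because a linear functional has the same supremum on a set
and on its convex hull. The last step is Proposition~\ref{prop:rad}, applied
conditionally on $X_1,\ldots,X_n$.

Finally, $|\ell_f-\ell_{f^*}|\le2c_\phi B$ for every $f$, so changing one $Z_i$
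changes $h$ by at most $4c_\phi B/n$. By McDiarmid's inequality, with
probability at least $1-\delta$,
\[
  h\le46\,c_\phi B\sqrt{\frac pn}+2c_\phi B\sqrt{\frac{2\ln(1/\delta)}{n}}
  =\frac{c}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
Apply Theorem~\ref{thm:main} with $f^*=h^*$, which does not depend on the
sample. Take $f=\hat f$ and use $R_n(\hat f)\le R_n(h^*)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:losses}]
Each of these losses is bounded on $\setY\times[-B,B]$. The map $s\mapsto|s|^q$
is $q(2B)^{q-1}$-Lipschitz on $[-2B,2B]$. For $y=\pm1$ we have
$|\phi(ya)-\phi(yb)|\le c_\phi|a-b|$. The derivative of
$s\mapsto\ln(1+e^{-s})$ lies in $(-1,0)$.
\end{proof}

\end{document}
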